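# Real-Time NMPC Near a Regular Trajectory Costs log log(1/ε) Stage Linearizations per Sample

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how many stage linearizations per sample a real-time algorithm for Nonlinear Model Predictive Control (NMPC) needs, in the worst case, to reproduce the ideal infinite-horizon feedback up to an error ε. We consider time-varying problems with Lipschitz second derivatives, near a uniformly regular optimal trajectory for which a good guess is available. Active set changes are allowed. In the nominal case the answer is log₂ log(1/ε) up to an additive constant, whereas schemes that linearize their whole horizon at every sample need order log(1/ε). If the predicted state is within a small distance Δ of the trajectory and the prediction error is at most a small multiple of √ε, the answer is Θ(log log(1/ε) + log(1 + Δ²/ε)). The upper bounds are attained by a pipelined version of the Advanced Step Real Time Iteration. The lower bounds also hold for randomized algorithms. In the nominal closed loop, the new scheme needs O((log log(1/ε))²) exact arithmetic operations per sample, including all quadratic programs.**

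## I. Introduction

Nonlinear Model Predictive Control (NMPC) has one sampling period in which to compute each input from an Optimal Control Problem (OCP). Real-time algorithms therefore evaluate the model in a *preparation phase*, before the measurement arrives, and keep the subsequent *feedback phase* free of model evaluations. The Real Time Iteration (RTI) [5], the Multi-Level Iteration [1] and the Advanced Step Controller [19] are built in this way.

Nurkanović, Zanelli, Albrecht and Diehl [13] merged these three into the Advanced Step Real Time Iteration (AS-RTI), which spends spare preparation time on inner iterations for a predicted state. Their aim was to obtain recursive optimality in the nominal case from a few extra calculations. They proved a contraction estimate for a fixed horizon and a fixed active set, later refined in [6]. Closed-loop stability of real-time schemes with inequality constraints is established in [7], [18].

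These results bound the error of particular schemes, but they do not say what optimality has to cost. Accuracy $\varepsilon$ requires only $O(\log\log(1/\varepsilon))$ Newton steps per sample [14]. Each step, however, linearizes the whole horizon, and the horizon must have length of order $\log(1/\varepsilon)$ to match the infinite-horizon feedback.

The closest earlier work is by Na and Anitescu [9], who take one Newton step each time the horizon moves by a given lag. Their error bound is exponentially small in the horizon length, and hence, for a fixed lag, in the number of linearizations per sample. Newton steps on overlapping windows are analyzed in [10], with a linear rate for a fixed overlap. Both papers treat equality constraints. Partial sensitivity updates are studied in [3], and one solve is spread over several samples in [17]. We know of no matching lower bound for any of these schemes.

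### A. Contributions and Outline

We work locally, under time-uniform regularity and with a sufficiently good initial guess (Assumptions 1 and 2). The future stage functions can be evaluated in advance and are not revised. Let $\delta$ bound the error of the state prediction, and let $\Delta$ bound the distance of the prediction from the nominal optimal trajectory. We introduce the *Pipelined AS-RTI*, which uses $J+2m$ stage linearizations per sample and attains an error of order

$$\delta^2+\rho^{2m}\Delta^2+\rho^{2^{J-1}},\qquad \rho\in(0,1).$$

Here $J\ge1$ and $m$, a power of two, can be chosen freely. The bound requires a long enough horizon, but the horizon does not enter the count. We prove a corresponding lower bound for each of the three terms.

Together these give Theorem 8, the main result. In the nominal case, tracking a constrained infinite-horizon problem takes as many linearizations per sample as solving one scalar equation to the same accuracy, up to an additive constant.

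The scheme borrows overlapping windows from [9], [10], levels with different rates from [1], the spreading of work from [17], and inner iterations from [13]. The gain comes from doubling the window length in every Newton step.

Section II states the problem and the computational model. Section III collects the building blocks and Section IV presents the algorithm. Section V proves the upper bounds and Section VI the lower bounds.

## II. Nonlinear Model Predictive Control and Real-Time Algorithms

For a window $[a,b)$ of stages, we consider the OCP

$$
\begin{aligned}
\min_{x,u}\quad&\sum_{i=a}^{b-1}l_i(x_i,u_i)+\tfrac12x_b^{\mathrm T}P_bx_b+p^{\mathrm T}x_b&&\text{(1a)}\\
\text{s.t.}\quad&x_a=\xi,\quad x_{i+1}=f_i(x_i,u_i),&&\text{(1b)}\\
&h_i(x_i,u_i)\in Y_i,\qquad a\le i<b,&&\text{(1c)}
\end{aligned}
$$

with $x_i\in\mathbb R^{n_x}$, $u_i\in\mathbb R^{n_u}$ and given symmetric matrices $P_b$. Each $Y_i$ is a product of $n_h$ nonempty closed intervals, which may be points or unbounded. Vector norms are Euclidean.

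Let $z_i=(x_i,u_i,\lambda_{i+1},\mu_i,y_i)$, where $\lambda,\mu$ are multipliers and $y_i$ is the value of $h_i$. Define

$$H_i=l_i+\lambda_{i+1}^{\mathrm T}f_i+\mu_i^{\mathrm T}h_i,\qquad G_i(z_i)=(\nabla_xH_i,\nabla_uH_i,f_i,h_i).$$

With $\Pi$ denoting projection, the Karush-Kuhn-Tucker (KKT) conditions are the case $v=0$ of

$$
\begin{aligned}
&G_i(z_i)+v_i=(\lambda_i,0,x_{i+1},y_i),\qquad y_i=\Pi_{Y_i}(y_i+\mu_i),&&\text{(2a)}\\
&x_a=\xi,\qquad \lambda_b=P_bx_b+p.&&\text{(2b)}
\end{aligned}
$$

The remaining unknowns $\lambda_a$ and $x_b$ are determined by (2a).

A *KKT sequence* on $[k,\infty)$ satisfies (2a) with $v=0$ for all $i\ge k$. Its restriction to a window solves (2) with $p=p_b(z):=\lambda_b-P_bx_b$.

### A. Regularity and Decay of Sensitivities

*Linearizing stage $i$ at $\zeta_i$* means replacing $G_i(z_i)$ by $G_i(\zeta_i)+G_i'(\zeta_i)(z_i-\zeta_i)$. If all stages are linearized, (2) is the KKT system of the usual exact-Hessian Quadratic Program (QP). We call this QP *regular*, with constants $L\ge1$ and $\gamma>0$, if:

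1) $\|G_i'(\zeta_i)\|\le L$ and $\|P_b\|\le L$.
2) The Jacobian of all constraints, omitting those whose interval is $\mathbb R$, has full row rank and smallest singular value at least $\gamma$.
3) The Hessian is at least $\gamma I$ on the null space of the equality constraints, which include those whose interval is a point.

The next lemma is the exponential decay of sensitivities of [8], [15], in the form needed here. The matrix argument goes back to [4].

**Lemma 1:** There are $\sigma\ge1$ and $\rho\in(0,1)$, depending only on $L,\gamma$, with the following property. A regular QP has a unique KKT point for all data $(\xi,p,v)$, and any two such points satisfy

$$\|z_i-z_i'\|\le\sigma\max\Big\{\rho^{i-a}\|\xi-\xi'\|,\ \rho^{b-i}\|p-p'\|,\ \max_j\rho^{|i-j|}\|v_j-v_j'\|\Big\}.\tag{3}$$

Proof. Condition 2) gives feasibility and unique multipliers, and 3) gives a unique minimizer. Each active set is optimal on a closed polyhedron of data, on which the solution is affine. The solution is thus continuous and piecewise affine, and it suffices to bound its increments for one active set and to add them along a line segment.

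For a fixed active set, the KKT matrix $K$ is symmetric, and it is block tridiagonal when ordered by time. Null-space elimination gives $\|K\|,\|K^{-1}\|\le B$ for some $B=B(L,\gamma)>1$. In the expansion

$$K^{-1}=B^{-2}\sum_{n\ge0}K(I-B^{-2}K^2)^n,$$

term $n$ has block bandwidth $2n+1$ and norm at most $(1-B^{-4})^n$. Hence $\|(K^{-1})_{ij}\|\le C\rho^{2|i-j|}$ for suitable $C$ and $\rho$. Summing one factor $\rho^{|i-j|}$ over $j$ gives (3). ■

**Assumption 1:** (Uniform regularity) There are a KKT sequence $z^*$ on $[0,\infty)$ and positive constants $L,\gamma,\omega,R$ with the following properties. On the closed ball $\mathcal B_i$ of radius $R$ around $z_i^*$, the derivative $G_i'$ exists and is $\omega$-Lipschitz. On every window, every QP linearized at points $\zeta_i\in\mathcal B_i$ is regular.

We decrease $R$ so that $\sigma\omega R\le1/2$.

**Remark 1:** Bounds that are inactive by a fixed margin can be deleted beforehand, and constraints with multipliers bounded away from zero can be turned into equalities. Neither change affects KKT points near $z^*$. Assumption 1 is therefore a time-uniform form of linear independence and strong second-order sufficiency. It does not require strict complementarity, and $z^*$ need not be near a steady state.

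**Assumption 2:** (Initialization) A guess $\zeta^0$ is available with $\|\zeta_i^0-z_i^*\|\le r$ for all $i\ge0$. Its initial state is $x_0^*$.

### B. The Ideal Feedback

**Lemma 2:** Let Assumption 1 hold and $\|\xi-x_k^*\|\le R/\sigma$. There is exactly one KKT sequence $\bar z(k,\xi)$ on $[k,\infty)$ that lies in the balls $\mathcal B_i$ and has initial state $\xi$. It is the limit of finite-horizon solutions. For two such initial states,

$$\|\bar z_i(k,\xi)-\bar z_i(k,\xi')\|\le\sigma\rho^{i-k}\|\xi-\xi'\|.\tag{4}$$

Proof. On $[k,b)$, take $p=p_b(z^*)$. Write (2) as the system linearized at $z^*$, with $v_i$ equal to the linearization remainder at $z_i$. This remainder vanishes at $z_i^*$ and is $\omega R$-Lipschitz on $\mathcal B_i$. By (3), the resulting fixed-point map sends $\prod_i\mathcal B_i$ into itself and is a contraction in the maximum norm over stages. So the finite-horizon system has a solution in the balls.

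For any two solutions in the balls on this window, let $E_i=\max_j\rho^{|i-j|}\|z_j-z_j'\|$. Then (3) gives

$$E_i\le\max\{\sigma\rho^{i-k}\|\xi-\xi'\|,\ \sigma\rho^{b-i}\|p-p'\|,\ E_i/2\},$$

and the last entry can be dropped. Restrictions of longer solutions have $\|p-p'\|\le2(1+L)R$. Letting $b\to\infty$ gives convergence, uniqueness and (4). ■

The *ideal feedback* $\bar u_k(\xi)$ is the first control of $\bar z(k,\xi)$. By uniqueness, $\bar z(k,x_k^*)$ is the tail of $z^*$.

### C. Real-Time Algorithms

A *query*, or stage linearization, returns the values and the first two derivatives of $l_i,f_i,h_i$ for one stage at one point.

A *real-time algorithm with budget $q$* knows the constants, the $Y_i$, the $P_i$ and $\zeta^0$. It may make $Q_0$ queries at start-up, where $Q_0$ is any finite number. At each sample $k\ge0$ it receives a prediction $\tilde\xi^k$ and makes at most $q$ queries. It then receives the state $\xi^k$ and returns $u^k$ without further queries. Memory, arithmetic, randomization and the choice of stages are unrestricted. We write

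$$e_k=\|u^k-\bar u_k(\xi^k)\|,\qquad\delta_k=\|\xi^k-\tilde\xi^k\|,\qquad\Delta_k=\|\tilde\xi^k-x_k^*\|.$$

The RTI with horizon $N$ has budget $N$. The AS-RTI with $j$ full inner iterations has budget $(j+1)N$.

Operation counts below refer to exact arithmetic operations and comparisons outside the queries. Their constants depend on the stage dimensions and on the constants in Assumption 1.

## III. Algorithmic Ingredients

We need a stagewise Newton estimate and a bound on the cost of solving a QP. Only the former is used to count queries.

### A. Newton Steps on a Window

**Lemma 3:** Let Assumption 1 hold and let $\bar z$ be a KKT sequence in the balls $\mathcal B_i$. The solution $z$ of the QP on $[a,b)$, linearized at $\zeta_i\in\mathcal B_i$ with data $(\xi,p,0)$, satisfies

$$\|z_i-\bar z_i\|\le\sigma\max\Big\{\rho^{i-a}\|\xi-\bar x_a\|,\ \rho^{b-i}\|p-p_b(\bar z)\|,\ \omega\max_j\|\zeta_j-\bar z_j\|^2\Big\}.\tag{5}$$

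Proof. The sequence $\bar z$ solves the same linearized system with data $(\bar x_a,p_b(\bar z),v)$, where $v_j$ is the linearization remainder at $\bar z_j$. Apply (3). ■

### B. Condensing on a Tree

Call a scalar constraint *open* if its interval is neither a point nor $\mathbb R$. A regular QP without open constraints has a nonsingular linear KKT system. The equations (2a) of a segment $[a',b')$ are then independent and involve $2n_x$ more unknowns than equations. Their solutions form an affine space of dimension $2n_x$.

To *condense* the segment, we choose coordinates on this space and store $x_{a'},\lambda_{a'},x_{b'},\lambda_{b'}$ as affine functions of them. Two adjacent segments are merged by equating their common boundary values. Gaussian elimination then gives coordinates for the union, and the coordinates of both parts as affine functions of these, in $O(1)$ operations.

As in parallel Riccati methods [12], we merge along a balanced binary tree. Imposing (2b) at the root and substituting back solves a QP with $N$ stages in $O(N)$ operations. A change at one stage takes $O(\log(2N))$ merges.

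### C. Active Set Changes

Open constraints are removed one bound at a time. Certifying a bound from an approximate solution by a proximity estimate is an idea of Tardos [16].

**Lemma 4:** A regular QP with $N$ stages can be solved exactly in $O(N\log(2N))$ operations.

Proof. Let $z^\circ$ be the solution. For each open constraint $c$, choose a finite end point $\beta_c$ of its interval and put $t_c=y_c+\mu_c-\beta_c$. If $t_c^\circ\ne0$, its sign shows whether this bound is active. We can then replace the interval by $\{\beta_c\}$ or delete the bound, which preserves both $z^\circ$ and regularity. This happens at most $2n_hN$ times. It therefore suffices to find one such sign, or to detect the solution, in $O(\log(2N))$ operations.

*Proximity.* For a set $W$ of stages, let $z^W$ solve the QP in which every open interval outside $W$ is replaced by $\{\beta_c\}$. Let $g_i$ and $s_i$ be the norms of $(\mu_c^\emptyset)_c$ and $(t_c^\circ)_c$ over the open constraints of stage $i$. With $\Gamma=2\sigma L$, we claim

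$$s_i\le\Gamma\max_j\rho^{|i-j|}g_j,\qquad g_i\le\Gamma\max_j\rho^{|i-j|}s_j,\tag{6}$$

$$|t_c^W-t_c^\circ|\le\Gamma\max_{j\notin W}\rho^{|i-j|}s_j\quad\text{for open $c$ at a stage }i\in W.\tag{7}$$

Setting the open multipliers of $z^\emptyset$ to zero gives a KKT point of the current QP with $t_c=0$ and $\|v_j\|\le Lg_j$. So (3) gives the first inequality.

Next, $|y_c^\circ-\beta_c|$ and $|\mu_c^\circ|$ are both at most $|t_c^\circ|$. Replacing $y_c^\circ$ by $\beta_c$ outside $W$ gives a KKT point of the QP defining $z^W$, with $\|v_j\|\le s_j$ outside $W$ and $v_j=0$ inside. This gives (7) and, for $W=\emptyset$, the second inequality in (6).

*Finding a peak.* We maintain the tree for $z^\emptyset$. Each node $[a',b')$ also stores the sums of $\rho^{j-a'}g_j^2$ and of $\rho^{b'-1-j}g_j^2$ over its stages, as quadratic functions of its coordinates. A merge still costs $O(1)$. Put

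$$S_n^-=\sum_{j<n}\rho^{n-1-j}g_j^2,\qquad S_n^+=\sum_{j\ge n}\rho^{j-n}g_j^2.$$

Descend from the root. At the split point $n$ of a node, compute $S_n^\pm$ in $O(1)$ operations from $S_{a'}^-$, $S_{b'}^+$ and the sums stored at the children. Go left if $S_n^-\ge S_n^+$, and right otherwise. This preserves $S_{a'}^-\le S_{a'}^+$ and $S_{b'}^-\ge S_{b'}^+$, which hold at the root. At the final leaf $i$,

$$S_i^-\le g_i^2+\rho S_{i+1}^+,\qquad S_{i+1}^+\le g_i^2+\rho S_i^-.$$

Both sums are thus at most $A^2g_i^2$, where $A=(1-\rho)^{-1/2}$. Hence

$$g_j\le A\rho^{-|i-j|/2}g_i\quad\text{for all }j.\tag{8}$$

If $g_i=0$, all open multipliers vanish, so $z^\emptyset=z^\circ$ and we stop.

*Finding a sign.* Suppose $g_i>0$. Let $w_1,w_2$ be the least integers with

$$\Gamma^2A\rho^{w_1/2}\le1,\qquad3\sqrt{n_h}\,\Gamma^3A\rho^{w_2/2-w_1}\le1.$$

By (6) and (8), $s_j\le\Gamma A\rho^{-|i-j|/2}g_i$ for all $j$. By (6), some $j$ has $\rho^{|i-j|}s_j\ge g_i/\Gamma$, which forces $|i-j|\le w_1$. So an open constraint within distance $w_1$ of $i$ has $|t_c^\circ|\ge3\eta$, where $\eta=g_i/(3\Gamma\sqrt{n_h})$.

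Take $W=\{j:|j-i|\le w_2\}$. By (7), every open constraint within distance $w_1$ satisfies

$$|t_c^W-t_c^\circ|\le\Gamma^2A\rho^{w_2/2-w_1}g_i\le\eta.$$

Among these, the one with the largest $|t_c^W|$ has $|t_c^W|\ge2\eta$. Its $t_c^\circ$ is therefore nonzero and has the same sign.

To compute $z^W$ on $W$, merge the $O(\log(2N))$ nodes covering the complement of $W$ into at most two segments. The remaining system has bounded size and is solved by enumerating its active sets. Finally, update the tree at the modified stage. ■

## IV. The Pipelined Advanced Step Real Time Iteration

The parameters are integers $J\ge1$, $m=2^M$ with $M\ge0$, and $N\ge m$. A *background* part refines each stage as it approaches the present. A *foreground* part adapts the first stages to the predicted state.

*Background:* For $j=0,\dots,J-1$, level $j$ turns a sequence $\zeta^j$ into $\zeta^{j+1}$. It divides time into blocks $[a,a+2^j)$, where $a$ is a multiple of $2^j$. For each block it solves the QP on

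$$[a',b')=[\max\{0,a-2^j\},\ a+2^{j+1}),$$

linearized at $\zeta^j$, with the initial state taken from $\zeta^0_{a'}$ and $p=p_{b'}(\zeta^0)$. The solution on the block defines $\zeta^{j+1}$ there. Overlapping windows share their linearizations.

To schedule this work, let

$$D_j=3N+3(2^J-2^j),\qquad j=0,\dots,J.$$

At sample $k$, stage $k+D_j$ is linearized at $\zeta^j$. The QP for the block starting at $a$ is then complete at sample $a+2^{j+1}-1-D_j$. Its solution is spread evenly over the next $2^j$ samples and finishes at sample $a-D_{j+1}-1$, one sample before $\zeta_a^{j+1}$ is needed. Each level thus works on one QP at a time. Start-up runs the background for $k=-D_0,\dots,-1$, skipping negative stages.

*Foreground:* The window is $[k,b_k)$ with $b_k=(\lfloor k/N\rfloor+2)N$, so that $N<b_k-k\le2N$. The inner iterations relinearize its first $1,2,4,\dots,m$ stages. These changes are discarded after the sample.

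**Algorithm 1: Single Pipelined Advanced Step Real Time Iteration**

*Preparation Phase.* Input: $\tilde\xi^k$.

1. For $j=0,\dots,J$, linearize stage $k+D_j$ at $\zeta^j_{k+D_j}$.
2. For $j=0,\dots,J-1$, continue solving the current QP of level $j$.
3. Take the QP on $[k,b_k)$ with the stored linearizations at $\zeta^J$ and $p=p_{b_k}(\zeta^J)$.
4. For $n=0,\dots,M$, solve this QP with $\xi=\tilde\xi^k$ to get $z^n$, then relinearize its first $2^n$ stages at $z^n$.

*Feedback Phase.* Input: $\xi^k$.

5. Solve the resulting QP with $\xi=\xi^k$ and return its first control $u^k$.

Line 1 makes $J+1$ queries and line 4 makes $2m-1$. The scheme looks $O(N+2^J)$ stages ahead.

## V. Error Estimate

In this section, constants in error bounds depend only on $L,\gamma,\omega,R$, and $C$ may change from line to line. Put $\varepsilon_J=\rho^{2^{J-1}}$.

**Theorem 5:** Let Assumption 1 hold. There are $r_0>0$ and $C$ such that the following holds under Assumption 2 with $r\le r_0$. Algorithm 1 has budget $q=J+2m$, and at every sample with $\delta_k,\Delta_k\le r_0$,

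$$e_k\le C\big(\delta_k^2+\rho^{2m}\Delta_k^2+\rho^N(\delta_k+\Delta_k)+\varepsilon_J\big).\tag{9}$$

Each such sample takes $O(J^2+N\log^2(2N))$ operations. Without open constraints, it can be implemented in $O(q)$ operations.

Proof. We may take $r=r_0$. Let $r_1=\sigma(1+L)r_0/\rho$, with $r_0$ so small that $r_1\le\min\{1,R\}$.

*Background.* We show by induction that

$$\|\zeta_i^j-z_i^*\|\le r_1\rho^{2^{j-1}}\quad\text{for all }i.\tag{10}$$

For $j=0$ this follows from Assumption 2. A stage in a block of level $j$ is at least $2^j$ stages from both ends of its window, unless the window starts at $0$, where the initial state is exact. So (5), applied with $\bar z=z^*$, gives

$$\|\zeta_i^{j+1}-z_i^*\|\le\sigma\max\{(1+L)r_0,\ \omega r_1^2\}\,\rho^{2^j}\le r_1\rho^{2^j}.$$

*Inner iterations.* We omit the index $k$ on $\delta$ and $\Delta$. Let $\bar z=\bar z(k,\tilde\xi^k)$ and $\varphi=r_1\varepsilon_J+\rho^N\Delta$. By (4) and (10),

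$$\|\zeta_i^J-\bar z_i\|\le\sigma\rho^{i-k}\Delta+r_1\varepsilon_J,\qquad\|p-p_{b_k}(\bar z)\|\le C\varphi.\tag{11}$$

Let $E_n=\max_i\|z_i^n-\bar z_i\|$. The QP defining $z^{n+1}$ is linearized at $z^n$ on its first $2^n$ stages and at $\zeta^J$ on the others. Hence (5) and (11) give, with $C_0$ independent of $r_0$,

$$E_0\le C_0(\Delta^2+\varphi),\qquad E_{n+1}\le\max\big\{\sigma\omega E_n^2,\ C_0(\rho^{2^{n+1}}\Delta^2+\varphi)\big\}.$$

Since $\Delta$ and $\varphi$ are $O(r_0)$, we can choose $r_0$ so that $2\sigma\omega(C_0/\rho)\max\{\Delta^2,\varphi\}\le1$. Induction then yields

$$E_n\le(C_0/\rho)\big(\rho^{2^n}\Delta^2+\varphi\big).\tag{12}$$

For small $r_0$, this also keeps every $z_i^n$ in $\mathcal B_i$, as the next use of (5) requires.

*Feedback.* Let $\bar z'=\bar z(k,\xi^k)$, so that $\|\bar z_i'-\bar z_i\|\le\sigma\rho^{i-k}\delta$. The first $m$ linearization points of the final QP are within $E_M+\sigma\delta$ of $\bar z'$. The others are within $\sigma\rho^m\Delta+r_1\varepsilon_J+\sigma\delta$. By (12), both distances are at most $C(\delta+\rho^m\Delta+\varphi)$. The initial state is exact, and $\|p-p_{b_k}(\bar z')\|\le C(\varphi+\rho^N\delta)$. Now (5) gives (9).

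*Operations.* By Lemma 4, level $j$ spends $O(2^j(j+1))$ operations on a block, or $O(j+1)$ per sample. The foreground solves $M+2$ QPs with at most $2N$ stages, and $M\le\log_2N$. This proves the general count.

Without open constraints, each level costs $O(1)$ per sample by Section III-B. Moreover, $b_k=b$ is constant for $N$ consecutive samples, and the linearizations at $\zeta^J$ up to stage $b$ are available $N$ samples before the first of them. During those earlier samples we condense all segments $[i,b)$ with $b-2N\le i<b$, using $O(1)$ merges per sample. Inner iteration $n$ needs the solution on only $2^n$ stages and then costs $O(2^n)$. The feedback costs $O(m)$, so the total is $O(J+m)$. ■

We next close the loop. Let $\xi^0=\tilde\xi^0=x_0^*$ and

$$\tilde\xi^{k+1}=f_k(\xi^k,u^k),\qquad\|\xi^{k+1}-\tilde\xi^{k+1}\|\le d.\tag{13}$$

Computing this prediction takes one more query per sample.

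**Corollary 6:** Under the assumptions of Theorem 5, there are constants $N_0,J_0,d_0>0$ and $C$ such that, for $N\ge N_0$, $J\ge J_0$ and $d\le d_0$, the closed loop (13) satisfies, for all $k$,

$$\|\xi^k-x_k^*\|\le C(d+\varepsilon_J),\qquad e_k\le C(d^2+\rho^Nd+\varepsilon_J).\tag{14}$$

Proof. Let $S=C_1(d+\varepsilon_J)$, with $C_1\ge1$ chosen below. We will take $J_0$ and $d_0$ so that $S$ is small. Suppose that $\|\xi^t-x_t^*\|\le S$ for $t<k$. Then $\delta_t\le S$ and $\Delta_t\le2S$, so (9) gives

$$e_t\le C(S^2+\rho^NS+\varepsilon_J).\tag{15}$$

Also, $\|\xi^{t+1}-\bar x_{t+1}(t,\xi^t)\|\le d+Le_t$. For small $S$, Lemma 2 applies to both of these states. By uniqueness, the tail of $\bar z(t,\xi^t)$ is $\bar z(t+1,\bar x_{t+1}(t,\xi^t))$. Telescoping and using (4), we get

$$\|\xi^k-x_k^*\|\le\sum_{t<k}\sigma\rho^{k-1-t}(d+Le_t)\le C_2(d+\varepsilon_J)+C_2(S+\rho^N)S,$$

where $C_2\ge1$ is independent of $C_1$. Take $C_1=2C_2$, and then choose $N_0,J_0,d_0$ so that also $C_2(S+\rho^N)\le1/2$. This closes the induction, and (15) gives the bound on $e_k$. ■

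In the nominal case $d=0$, take $m=1$ and $N=N_0$. Every input is then within $\varepsilon$ of the ideal feedback, using $\log_2\log(1/\varepsilon)+O(1)$ queries and $O((\log\log(1/\varepsilon))^2)$ operations per sample. No bound on the number of active set changes is needed.

For small $d>0$, taking $N$ and $2^J$ of order $\log(1/d)$ gives $e_k=O(d^2)$ with $\log_2\log(1/d)+O(1)$ queries.

## VI. Lower Bounds

Fix $n_x=n_u=n$, constants $L\ge4$, $\gamma\le1/8$, $\omega\ge1$ and $R$, and a sufficiently small $r\le r_0$. Let $\mathcal P$ be the class of problems satisfying Assumptions 1 and 2 with these constants.

We use the standard method of hiding a perturbation where no query is made [11]. Limits on the convergence order for a single equation are classical [2]. Here we must also allow an algorithm to randomize and to move its queries between stages.

**Theorem 7:** There are $c,C>0$, independent of $n$, with the following property. Consider any real-time algorithm with budget $q\ge1$, and any $\delta,\Delta\in(0,r]$. Each of the following occurs for some problem in $\mathcal P$, some inputs and some sample $k$:

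- (a) $\delta_t=\Delta_t=0$ for all $t$, and $\mathbb Ee_k\ge\exp(-C2^q)$.
- (b) $\delta_t=0$ and $\Delta_t\le\Delta$ for all $t$, and $\mathbb Ee_k\ge\exp(-Cq)\Delta^2$.
- (c) $\delta_t\le\delta$ and $\Delta_t=0$ for all $t$, and $\mathbb Ee_k\ge c\,q^{-2/n}\delta^2$.

In (a), the inputs are those of the undisturbed closed loop.

Proof. We use problems without path constraints, with $P_b=0$, $\zeta^0=0$, $\theta\in\{0,1\}$ and

$$f_i(x,u)=\theta u,\qquad l_i(x,u)=\tfrac12\|u-x\|^2+\tfrac\theta4\|u\|^2+\psi_i(u).\tag{16}$$

If $\nabla^2\psi_i$ is $1$-Lipschitz and has norm at most $1/4$, then $G_i'$ is $1$-Lipschitz and all QPs are regular with constants $4$ and $1/8$.

Let $\chi(v)=v_1\phi(\|v\|^2)$, where $\phi$ is smooth, equals $1$ on $[0,1/4]$ and vanishes on $[1,\infty)$. Choose an absolute constant $\alpha\in(0,1/4]$ such that the second and third derivatives of $\alpha\chi$ have norm at most $1$. For a closed ball $I$ with center $o$ and radius $s$, put

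$$\chi_I(u)=\alpha s^3\chi((u-o)/s).$$

This function vanishes outside $I$, and its Hessian is $1$-Lipschitz with norm at most $s$. On the concentric ball of radius $s/2$, its gradient is $\alpha s^2\mathbf e$, where $\mathbf e$ is the first unit vector.

*Part (a).* Take $\theta=0$, so that all states are zero. Independently for each stage, draw independent $\tau_0,\tau_1,\dots$ uniformly from $[-1,1]$. Define balls $I_j$ with centers $o_j$ and radii $s_j$ by

$$o_0=0,\quad s_0=r/2,\qquad o_{j+1}=o_j+\alpha s_j^2\tau_j\mathbf e,\quad s_{j+1}=2^{-j-3}\alpha s_j^2,$$

and let $\psi_i=-\sum_j\tau_j\chi_{I_j}$. The recursion gives $s_j\ge\exp(-C2^j)$.

Each $I_{j+1}$ lies in the inner half of $I_j$. The Hessians of the summands are therefore supported on disjoint shells, and $\psi_i$ satisfies the required bounds. At the common point $o_\infty$ of the balls, $\nabla\psi_i(o_\infty)=-o_\infty$. Hence $\bar u_i(0)=o_\infty$. Since $\|o_\infty\|\le r/2$ and $\lambda_i^*=-u_i^*$, Assumption 2 holds.

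Let $n_i$ count the queries to stage $i$ made before $u^i$ is returned. Let $\Lambda_i$ count the balls of that stage that contain such a query. Until a query enters $I_j$, the run does not depend on $\tau_j,\tau_{j+1},\dots$. So the probability that there is a first query in $I_j$, and that it also lies in $I_{j+1}$, is at most $s_{j+1}/(\alpha s_j^2)=2^{-j-3}$. Every other ball that is hit has its first query in $I_j\setminus I_{j+1}$, and these sets are disjoint. Therefore

$$\mathbb E\Lambda_i\le\mathbb En_i+\tfrac14.$$

Since $\sum_{i<T}n_i\le Q_0+qT$ for every $T$, some stage $k$ has $\mathbb En_k\le q+1/4$. By Markov's inequality, $\Lambda_k\le q$ with probability at least $1/(2q+2)$.

This is the event that $I_q$ is not hit. Neither the event nor the output on it depends on $\tau_q$. Conditionally on the event, $\|u^k-o_{q+1}\|>2s_{q+1}$ thus has probability at least $1/2$. As $o_\infty\in I_{q+1}$,

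$$\mathbb Ee_k\ge\frac{s_{q+1}}{4q+4}\ge\exp(-C2^q).$$

Some realization of the problem satisfies the same bound.

*Parts (b) and (c).* Take $\theta=1$. With $u_{k-1}:=\xi$, the KKT conditions reduce to

$$\tfrac52u_i+\nabla\psi_i(u_i)=u_{i-1}+u_{i+1},\qquad i\ge k.\tag{17}$$

For $\psi=0$ we have $z^*=0$, and the solution from $\xi$ is $u_{k+j}=2^{-j-1}\xi$.

Let $\|\xi\|\le S\le r$, $\ell\ge0$ and $\kappa=(12q)^{-1/n}$. Let $I$ be the ball with center $2^{-\ell-1}\xi$ and radius $s=2^{-\ell-1}\kappa S$, and suppose that $0\notin I$. The two problems with $\psi_{k+\ell}=\pm\chi_I$ and all other $\psi_i=0$ still have $z^*=0$. Their solutions from $\xi$ are

$$u_{k+j}=2^{-j-1}\xi\mp\alpha s^2g_j\mathbf e,\qquad g_j=\tfrac23\big(2^{-|j-\ell|}-2^{-j-\ell-2}\big).\tag{18}$$

Indeed, $u_{k+\ell}$ stays in the inner half of $I$, so substitution verifies (17), and for small $r$ the sequences lie in the balls $\mathcal B_i$.

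Since $g_0=2^{-\ell-1}$, the two ideal inputs differ by $\alpha s^22^{-\ell}$. Suppose that, for $\psi=0$, the algorithm returns $u^k$ without having queried stage $k+\ell$ in $I$, with probability at least $1/2$. On that event it gives the same output for both signs. For one of them, therefore,

$$\mathbb Ee_k\ge\alpha\kappa^2S^2\,2^{-3\ell-4}.\tag{19}$$

It remains to find suitable $k,\ell,\xi$. Let $D=4q$ and $S=\Delta$ in case (b), and let $D=1$ and $S=\delta$ in case (c). Run the algorithm with $\psi=0$ and zero inputs. Let $n_{k,\ell}$ be the expected number of queries to stage $k+\ell$ up to and including sample $k$. For every $T$,

$$\sum_{k<T}\sum_{\ell<D}n_{k,\ell}\le D(Q_0+qT).$$

So some $k$ has $D^{-1}\sum_{\ell<D}n_{k,\ell}\le2q$.

Keep the inputs at all other samples zero. Draw $\xi$ uniformly from the ball of radius $S$ and, independently, $\ell$ uniformly from $\{0,\dots,D-1\}$. Set $\xi^k=\xi$, with $\tilde\xi^k=\xi$ in case (b) and $\tilde\xi^k=0$ in case (c).

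Given $\ell$, a fixed point lies in $I$ with probability at most $\kappa^n$. Thus the probability that $I$ contains either $0$ or a query to stage $k+\ell$ made before $\xi$ is revealed is at most $(2q+1)\kappa^n\le1/4$. In case (c) there are no other queries. In case (b) there are at most $q$ more. They are independent of $\ell$, so they include stage $k+\ell$ with probability at most $q/D=1/4$.

Some fixed pair $(\ell,\xi)$ therefore meets the conditions for (19). Since $\ell<4q$ in case (b) and $\ell=0$ in case (c), both bounds follow. ■

Combining the upper and lower bounds gives the main result.

**Theorem 8:** Fix a sufficiently small $c>0$. Let $q^*(\varepsilon,\Delta)$ be the least budget with which some real-time algorithm achieves $\mathbb Ee_k\le\varepsilon$ at all samples, for all problems in $\mathcal P$ and all inputs with $\delta_k\le c\sqrt\varepsilon$ and $\Delta_k\le\Delta$. As $\varepsilon\to0$, uniformly in $\Delta\in[0,r]$,

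$$q^*(\varepsilon,\Delta)=\Theta\Big(\log\log\frac1\varepsilon+\log\Big(1+\frac{\Delta^2}\varepsilon\Big)\Big).\tag{20}$$

If $\Delta^2=O(\varepsilon)$, and in particular in the nominal case,

$$\Big|\,q^*(\varepsilon,\Delta)-\log_2\log\frac1\varepsilon\,\Big|=O(1).\tag{21}$$

Proof. For small $c$, each term of (9) is at most $\varepsilon/4$ for suitable

$$J=\log_2\log(1/\varepsilon)+O(1),\qquad m=O\big(1+\log(1+\Delta^2/\varepsilon)\big),\qquad N=O(\log(1/\varepsilon)).$$

The budget is $J+2m$. Conversely, Theorem 7(a) gives $q^*\ge\log_2\log(1/\varepsilon)-\log_2C$, and Theorem 7(b) gives $q^*\ge C^{-1}\log(\Delta^2/\varepsilon)$ for $\Delta>0$. ■

Theorem 7(c) explains the restriction on $\delta_k$: without queries in the feedback phase, the quadratic dependence on the prediction error cannot be removed. For a fixed active set, as in the analysis of [13], Theorem 5 shows that (20) is also the order of the total work, counting queries and arithmetic together.

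**Remark 2:** In (16), take $\theta=1$, $\xi^0=0$ and $\psi_N(u)=\pm\tfrac r2\mathbf e^{\mathrm T}u$, with all other $\psi_i=0$. As in (18), both problems belong to $\mathcal P$ and $\bar u_0(0)=\mp r2^{-N-2}\mathbf e$. A scheme that sees only $N$ stages ahead therefore needs $N=\Omega(\log(1/\varepsilon))$. If it linearizes all of them at every sample, as the RTI and the AS-RTI do, its budget is exponentially larger than (21).

## VII. Conclusions and Outlook

We have determined the worst-case number of stage linearizations per sample that real-time NMPC needs near a uniformly regular trajectory, given a good guess. Recursive optimality up to $\varepsilon$ in the nominal case costs $\log_2\log(1/\varepsilon)$ linearizations up to an additive constant, with or without active set changes. A deviation $\Delta$ adds a term of order $\log(1+\Delta^2/\varepsilon)$.

The results are local and use exact Hessians. The lower bounds rely on time-varying costs, so they do not apply to a single time-invariant regulation problem. The constants have not been optimized, those in Lemma 4 are large, and the scheme has not been tested numerically.

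With active set changes, the nominal operation count exceeds the lower bound by a factor $\log\log(1/\varepsilon)$. Under disturbances, our count also grows almost linearly with the foreground horizon. Whether these gaps can be closed remains open, as does the optimal budget when forecasts of future stages are revised at every sample.
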